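# What Threshold Quality Guarantees in Multi-class Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system buys several noisy answers per task in the hope of combining them into a reliable label. Karger, Oh and Shah (SIGMETRICS 2013) measure a crowd by its quality $q$ on the questions "is the label larger than $k$?". For $K$ equally likely classes, they state that $O((K/q)\log(K/\varepsilon))$ answers per task give error at most $\varepsilon$. We show that this fails for every $K\ge3$, whatever the algorithm, and we determine what $q$ does guarantee for equally likely classes.

For $K\ge5$, non-adaptive assignment and many tasks, we find the minimax error at every quality and redundancy, up to universal constants in the prefactor and the exponent. It vanishes with growing redundancy if and only if $q>(1-1/(K-1))^2$. When $q\to1$ and $K(1-q)\to\infty$, the minimax accuracy is $(1+o(1))/(K(1-q))$, both with one answer per task and with arbitrarily many.

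Requiring quality $q$ on every binary split of the classes does not restore the stated guarantee. For $q\le1/2$ and $K$ at least a large constant times $q^{-3}$, the worst such crowd distinguishes only $\Theta(K\sqrt q\log(1/q))$ groups of classes.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

**Keywords:** Crowdsourcing, Minimax Lower Bounds, Confusion Matrices

## 1. INTRODUCTION

We ask how well a crowd can label multi-class tasks if all we know is that it does well on binary questions. Three situations show what can go wrong.

**Scenario One.** Clinicians grade a symptom as mild, moderate or severe, and all of them record moderate cases as mild. Their answers are informative about both "worse than mild?" and "worse than moderate?". No number of opinions separates mild from moderate.

**Scenario Two.** Workers estimate an age between 1 and 100 from a photograph, but can only recognize the decade. They can do well on every question "older than $k$?", although the exact age cannot be recovered more than one time in ten.

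**Scenario Three.** Workers identify bird species. Since species have no natural order, a cautious requester verifies that the crowd is informative about every division of the species into two groups.

In each case binary quality says something about multi-class accuracy. We determine how much.

**Model and problem formulation.** We use the model of [6]. There are $n$ tasks, whose labels $t_i$ are independent and uniform on $[K]=\{1,\dots,K\}$. Each worker independently draws a row-stochastic confusion matrix $\pi$ from an unknown distribution $\mathcal D$, called the *crowd*. Given the labels and the matrices, answers are independent, and a task of class $a$ receives answer $b$ with probability $\pi_{ab}$. We write $\pi_a$ for row $a$.

A *system of redundancy $\gamma$*, where $\gamma$ is a positive integer, chooses a possibly random task–worker graph with at most $\gamma n$ edges. It then collects the answers and outputs estimates $\hat t_i$. Its error is $P_{\rm err}=\frac1n\sum_i\mathbb P(\hat t_i\ne t_i)$, and its accuracy is $1-P_{\rm err}$.

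For a worker $\pi$ and a threshold $1\le k<K$, put

$$X_k=\sum_{a\le k<b}\pi_{ab},\qquad Y_k=\sum_{a\le k<b}\pi_{ba},\qquad J_k=1-\frac{X_k}{k}-\frac{Y_k}{K-k}.$$

Thus $J_k$ is the worker's Youden index [11] for the question "is $t>k$?". It is written $p_k^++p_k^--1$ in [6]. For $0<q<1$, let $\mathcal C(K,q)$ consist of the crowds with

$$J_k\ge0\ \text{ almost surely}\qquad\text{and}\qquad \mathbb E J_k^2\ge q\qquad\text{for all }k.$$

These are the hypotheses of [6, Theorems 2.1 and 2.2]. We study the minimax error

$$\mathcal E(K,q,\gamma)=\limsup_{n\to\infty}\ \inf_{\text{systems}}\ \sup_{\mathcal D\in\mathcal C(K,q)}P_{\rm err}.$$

Throughout, $c$ and $C$ denote positive universal constants, and $x_+=\max\{x,0\}$.

**Prior work.** The model originates with Dawid and Skene [1]; see [5] for a survey. For binary tasks with symmetric errors, rigorous guarantees were obtained in [3, 7], and [7] shows that the optimal redundancy is $\Theta(q^{-1}\log(1/\varepsilon))$.

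The closest work is [6]. It reduces $K$ classes to $K-1$ threshold questions and states that redundancy $O((K/q)\log(K/\varepsilon))$ suffices. Scenario One contradicts that statement. For any $K\ge3$, let every worker report class 2 as class 1 and be otherwise correct. This crowd has quality

$$q^*_K=\Big(1-\frac1{K-1}\Big)^2,$$

and every system has error at least $1/K$.

The gap is in the use of Lemma 3.3 of [6], which needs independent answers given the *binary* labels. Answers to one task remain dependent through its $K$-ary label. In the example with $K=3$ and $k=1$, the quantized answers to class 3 all equal $+1$, while their conditional mean is zero. On an $\ell$-regular graph, the deviation therefore has operator norm of order $\ell$, and the claimed bound is $O(\sqrt\ell)$. This objection does not affect $K=2$ or the spammer–hammer model. We know of no published correction.

Later multi-class analyses use other parameters. Li and Yu [8] use gaps between expected voting scores. Zhang et al. [12] assume nonsingular average confusion matrices with a diagonal gap. Gao, Lu and Zhou [2] identify the error exponent, under regularity conditions, as the smallest average Chernoff information between two rows. Raman and Varshney [10] study clustering from unknown workers. It is well understood in this literature that classes with equal rows cannot be separated. These works do not determine how many classes can be confused at a given $q$, or what error $q$ guarantees.

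Two standard ideas enter our proofs. A sum of weighted threshold errors is an ordinal cost [9], and the construction in Section 3.3 is a form of dithered quantization [4].

**Summary of results.** Theorem 2.1 gives matching bounds on $\mathcal E$ for $K\ge5$ and shows that $q_K^*$ is the exact critical quality. Theorem 2.2 shows that redundancy improves the minimax accuracy by at most a constant factor. This factor tends to one when $q\to1$ and $K(1-q)\to\infty$. Theorem 2.3 gives the limits of two natural remedies: adding golden questions, and requiring quality on all binary splits.

## 2. MAIN RESULT

We first describe the systems that match our lower bounds, and then state the theorems.

### 2.1 Task allocation

Each task goes to $\gamma$ new workers, and each worker answers one task. Our lower bounds allow arbitrary graphs.

### 2.2 Inference algorithm

We use two rules.

*Rank rule.* Let $V_i^k$ count the answers to task $i$ that exceed $k$. Let $\hat S_k$ consist of the $\lfloor n(K-k)/K\rfloor$ tasks with the largest $V_i^k$, with ties broken arbitrarily. Combine the thresholds as in [6], by setting $\hat t_i=\min\{k:i\notin\hat S_k\}$, where $\hat S_K=\emptyset$. This takes $O(n(\gamma+K))$ time and does not use $q$.

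*Window rule.* Define

$$d(t,a)=\sum_{t\le k<a}\frac1k+\sum_{a\le k<t}\frac1{K-k}.$$

Fix a width $w>0$. Read a single answer $a$, and output $t$ with probability proportional to $(w-d(t,a))_+$.

### 2.3 Performance

The trade-off is governed by the crowd's deficiency relative to the critical one:

$$\lambda=\frac{1-q}{1-q_K^*},\qquad\bar\lambda=\min\{\lambda,1\}.$$

**THEOREM 2.1.** *For all $K\ge5$, $0<q<1$ and $\gamma\ge1$,*

$$c\Big[\Big(1-\frac1\lambda\Big)_++\Big(\frac1\gamma+\frac1K\Big)\bar\lambda^{\gamma}\Big]\ \le\ \mathcal E(K,q,\gamma)\ \le\ C\Big[\Big(1-\frac1\lambda\Big)_++\Big(\frac1\gamma+\frac1K\Big)\bar\lambda^{c\gamma}\Big].$$

*The rank rule attains the upper bound. The lower bound holds for every $n$, even if the estimator is told all confusion matrices.*

**The three regimes.** Below $q_K^*$, the error has a floor of order $1-1/\lambda+1/K$. At $q_K^*$, it has order $1/\gamma+1/K$. Above $q^*_K$, it decays exponentially. In particular, for $1/2\le\lambda<1$ and $\varepsilon\le c/K^2$, the minimax redundancy is

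$$\Theta\Big(\frac{1-q_K^*}{q-q_K^*}\,\log\frac1\varepsilon\Big).$$

This is the binary formula of [7], with quality measured from $q_K^*$ instead of from zero.

The theorem does not extend to $K=4$. Let half the workers be correct, and let the other half exchange classes 2 and 3. The quality is $1/2>q_4^*$, but exchanging these two classes in the truth leaves the law of the answers unchanged.

**The value of redundancy.** When $\lambda$ is large, most labels are wrong, and accuracy is the more informative quantity.

**THEOREM 2.2.** *Let $K\ge2$, $0<q<1$ and $\Delta=1-q$. With one answer per task and a suitable width, the window rule has accuracy at least*

$$\max\Big\{\frac1{2+2K\Delta},\ \frac{1-2\Delta-2(1+\ln K)/K}{2+K\Delta}\Big\}$$

*for every crowd in $\mathcal C(K,q)$. Conversely, if $K\Delta>16$, every system has accuracy at most*

$$\frac1{(\sqrt{K\Delta}-4)^2}+\frac2K$$

*for some crowd in $\mathcal C(K,q)$. The converse also holds for adaptive assignment with unlimited redundancy.*

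Hence $1-\mathcal E$ always has order $\min\{1,1/(K\Delta)\}$. Moreover, uniformly over $\gamma\ge1$,

$$1-\mathcal E(K,q,\gamma)=\frac{1+o(1)}{K(1-q)}\qquad\text{as } q\to1,\ K(1-q)\to\infty.\tag{1}$$

In this regime, redundancy does not improve even the leading constant.

**Golden questions and other splits.** Call two classes equivalent if their rows agree almost surely. Call the equivalence classes *blocks*, and let $B(\mathcal D)$ be their number.

For a nonempty proper subset $S\subset[K]$, let

$$J_S=\mathbb P(A\in S\mid t\in S,\pi)-\mathbb P(A\in S\mid t\notin S,\pi),$$

where $A$ is the worker's answer to a task of label $t$. Let $\mathcal C_{\rm all}(K,q)$ consist of the crowds with $J_S\ge0$ almost surely and $\mathbb EJ_S^2\ge q$ for all $S$. These are the crowds that satisfy the hypotheses of [6] under *every* ordering of the classes.

**THEOREM 2.3.** *With unlimited redundancy and at least two additional tasks of known label from each class, the supremum of the achievable accuracy is $B(\mathcal D)/K$. Adaptivity and knowledge of $\mathcal D$ do not increase it. Furthermore:*

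*(a) For $K\ge2$, $0<q<1$ and $\delta=1-\sqrt q$,*

$$\frac K{1+\delta(K-1)}\ \le\ \min_{\mathcal D\in\mathcal C(K,q)}B(\mathcal D)\ \le\ \Big\lceil\frac K{\max\{1,\lfloor\delta K\rfloor\}}\Big\rceil.$$

*(b) For $0<q\le1/2$ and $K\ge Cq^{-3}$,*

$$cK\sqrt q\,\log\frac1q\ \le\ \min_{\mathcal D\in\mathcal C_{\rm all}(K,q)}B(\mathcal D)\ \le\ CK\sqrt q\,\log\frac1q.$$

**Operational implications.** By part (a), golden questions with unlimited redundancy asymptotically double the accuracy in (1). Taking $K=100$ and $q=0.81$ gives Scenario Two.

Part (b) addresses Scenario Three. Its upper bound applies to quality measured on any family of binary splits, including one-versus-all questions and binary output codes.

The obstruction also persists for identifiable crowds. The matrix $\pi$ constructed for part (b) can be replaced by $(1-\eta)\pi+\eta I$. The new matrix is symmetric and positive definite, and each row has its unique maximum on the diagonal. Its quality is no smaller, because $J_S$ is affine in $\pi$. At redundancy $\gamma$, the identity component is used on an expected fraction at most $\eta\gamma$ of the tasks. The accuracy is therefore at most $C\sqrt q\log(1/q)+\eta\gamma$, and $\eta>0$ is arbitrary.

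## 3. PROOF OF MAIN RESULTS

Let $\phi(u)=u(2-u)$. On $[0,1]$ this function is increasing and concave, and $\phi(u)\ge u$. Membership in $\mathcal C(K,q)$ means that, for all $k$,

$$0\le1-J_k\le1\quad\text{almost surely},\qquad\mathbb E\,\phi(1-J_k)\le1-q.\tag{2}$$

### 3.1 Proof of Theorem 2.1

For $k\le K/2$, put

$$m=K-k,\qquad\lambda_k=\frac{1-q}{\phi(1/m)},\qquad\mu_k=\min\{1,\lambda_k\}.$$

Note that $\lambda_1=\lambda$. The quantity $m\phi(1/m)=2-1/m$ increases with $m$, and $(m+1)\phi(1/m)=2+1/m-1/m^2$ decreases for $m\ge2$. Comparing $m$ with $K-1$ gives

$$\lambda\Big(1-\frac{k-1}{K-1}\Big)\le\lambda_k\le\lambda\Big(1-\frac{k-1}K\Big).\tag{3}$$

**Lower bound.** Draw a worker as follows. Independently for each odd $k\le K/2$, with probability $\mu_k$, she always reports class $k+1$ as $k$. All her other answers are correct. The $k$-th merge affects only threshold $k$, where it makes $1-J_k=1/m$. So (2) holds.

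Suppose task $i$ has $\gamma_i$ workers. With probability $\mu_k^{\gamma_i}$, they all merge $k$ and $k+1$. Given this event and $t_i\in\{k,k+1\}$, any estimator errs with probability at least $1/2$, even if it knows the matrices. Averaging over tasks and graphs, Jensen's inequality gives

$$P_{\rm err}\ge\frac1K\sum_{k\le K/2,\ k\text{ odd}}\mu_k^\gamma.$$

Since $K/2-1\ge0.3K$, for each $\eta\in[0,1]$ at least $\max\{1,\eta K/7\}$ of these indices satisfy $k-1\le\eta(K-1)$.

Take $\eta=1/(2\gamma)$. By (3), each such index has $\mu_k^\gamma\ge\bar\lambda^\gamma/2$, which gives the second term of the lower bound. If $\lambda>1$, take also $\eta=1-1/\lambda$. Each such index then has $\mu_k=1$, which gives the first term.

**Upper bound.** If $\lambda>1.05$, the bound is trivial for $C\ge21$. Assume $\lambda\le1.05$. Fix $k\le K/2$, and define

$$x_a=\mathbb E\sum_{b>k}\pi_{ab}\quad(a\le k),\qquad y_b=\mathbb E\sum_{a\le k}\pi_{ba}\quad(b>k).$$

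**LEMMA 3.1.** *Let $K\ge5$, $\lambda\le1.05$ and $k\le K/2$. For every crowd in $\mathcal C(K,q)$, there is $\tau\in(0,1)$ such that*

$$F(\tau):=\sum_{a\le k}\mathbb P\big({\rm Bin}(\gamma,x_a)\ge\tau\gamma\big)+\sum_{b>k}\mathbb P\big({\rm Bin}(\gamma,y_b)\ge(1-\tau)\gamma\big)\le C\mu_k^{c\gamma}.$$

The value of $\tau$ depends on the crowd, but the rank rule does not need it. Let $S=\{i:t_i>k\}$ and $S'=\{i:V_i^k\ge\tau\gamma\}$. Then $\mathbb E|S\triangle S'|\le nF(\tau)/K$. One of $\hat S_k$ and $S'$ contains the other, so

$$|\hat S_k\triangle S|\le\big||\hat S_k|-|S'|\big|+|S'\triangle S|\le\big||\hat S_k|-|S|\big|+2|S'\triangle S|.$$

The first term on the right has mean $O(\sqrt n)$. Thresholds above $K/2$ are handled by reversing the order of the classes. A union bound over thresholds gives

$$P_{\rm err}\le\frac CK\sum_{k\le K/2}\mu_k^{c\gamma}+O(K/\sqrt n).$$

Let $j_0=K(1-1/\lambda)_+$. For $k-1\ge j_0$, (3) gives $\mu_k\le\bar\lambda e^{-(k-1-j_0)/K}$. The sum is therefore at most

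$$\lceil j_0\rceil+\bar\lambda^{c\gamma}\Big(1+\frac K{c\gamma}\Big).$$

Finally, $\lceil j_0\rceil\le j_0+\bar\lambda^{c\gamma}$, because $\bar\lambda=1$ whenever $j_0>0$. ∎

### 3.2 Proof of Lemma 3.1

We need a tail bound that can be summed over many classes. If $0<\eta\le1$ and $x\le(1-\eta)\tau$, then $V\sim{\rm Bin}(\gamma,x)$ satisfies

$$\mathbb P(V\ge\tau\gamma)\le\frac{\mathbb E[V(1+\eta)^V]}{\tau\gamma(1+\eta)^{\tau\gamma}}\le\frac{2x}\tau e^{-\eta^2\tau\gamma/2}.\tag{4}$$

Here we used $\mathbb E[V(1+\eta)^V]\le2\gamma xe^{\eta x\gamma}$ and $\ln(1+\eta)\ge\eta-\eta^2/2$.

Put $\bar X=\sum_ax_a$ and $\bar Y=\sum_by_b$. Since $k\le m$, (2) gives

$$\bar X+\bar Y\le m\,\mathbb E(1-J_k)\le m(1-q)\le2\lambda_k.\tag{5}$$

**Case 1: $\lambda_k\ge1$ or $\lambda_k\le1/64$.** Take $\tau=1/2$. Markov's inequality gives $F\le4\lambda_k$, which suffices if $1\le\lambda_k\le1.05$ or $\gamma=1$. Otherwise, use $\mathbb P({\rm Bin}(\gamma,x)\ge\gamma/2)\le(4x)^{\gamma/2}$. Since $\gamma\ge2$, (5) gives

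$$F\le(8\lambda_k)^{\gamma/2}\le\lambda_k^{\gamma/4}.$$

In the remaining cases $1/64<\lambda_k<1$, so $\ln(1/\lambda_k)\le64(1-\lambda_k)$. It is then enough to prove $F\le Ce^{-c\gamma(1-\lambda_k)}$.

**Case 2: $k\le K/5$.** Here $m\ge4k\ge4$. Fix $b>k$, and for a given worker let $y=\sum_{a\le k}\pi_{ba}\in[0,1]$. Since $X_k/k+y/m\le1-J_k\le1$,

$$\begin{aligned}\phi(1-J_k)&\ge\phi\Big(\frac{X_k}k+\frac ym\Big)=\phi\Big(\frac ym\Big)+\frac{X_k}k\Big(2-\frac{X_k}k-\frac{2y}m\Big)\\&\ge y\,\phi(1/m)+\frac{3X_k}{4k}\ \ge\ \Big(y+\frac32X_k\Big)\phi(1/m).\end{aligned}$$

Taking expectations, we find that $v:=1-\max_by_b\ge1-\lambda_k+\frac32\bar X$.

Choose $\tau=3v/4$. Then $\bar X\le8\tau/9$, so by (4) the first sum in $F$ is at most $2e^{-\tau\gamma/162}$.

For the second sum, note that $1-\tau\ge1/4$. By (4), the terms with $y_b\le1/8$ total at most $8\bar Ye^{-\gamma/32}$. By (5), there are at most 16 other terms. Chernoff's inequality bounds each of them by

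$$\mathbb P\big({\rm Bin}(\gamma,v)\le3v\gamma/4\big)\le e^{-v\gamma/32}.$$

Since $v\ge1-\lambda_k$, this case is complete.

**Case 3: $k>K/5$.** Now $k\ge2$ and $4/K\le1/k+1/m\le1$. For $(x,y)\in[0,1]^2$,

$$\phi\Big(\frac xk+\frac ym\Big)\ge(x+y)\min\Big\{\phi(1/m),\ \tfrac12\phi(4/K)\Big\}.$$

Indeed, this holds at the four corners, and the left side is concave. By (2), every pair $a\le k<b$ therefore satisfies

$$x_a+y_b\le\max\Big\{\lambda_k,\ \frac\lambda4\cdot\frac{2K-3}{K-2}\cdot\frac{K^2}{(K-1)^2}\Big\}.$$

The first entry is at most $0.9\lambda$ by (3), since $k-1\ge k/2>K/10$. The second is at most $175\lambda/192$, since $K\ge5$. Thus $x_a+y_b\le0.96$.

Take $\tau=\max_ax_a+0.02$, so that $1-\tau\ge\max_by_b+0.02$. Applying (4) with $\eta=0.02$ to both sums, and then (5), gives $F\le Ce^{-c\gamma}$. ∎

### 3.3 Proof of Theorem 2.2

**The window rule.** We have $d(t,a)\ge(a-t)/(a-1)$ for $t<a$, and $d(t,a)\ge(t-a)/(K-a)$ for $t>a$. Comparing sums with integrals,

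$$\sum_t(w-d(t,a))_+\le w+(a-1)\frac{w^2}2+(K-a)\frac{w^2}2\le w+\frac{Kw^2}2.$$

If $A$ denotes the answer to a task with label $t$, the accuracy is therefore at least

$$\frac{w-\mathbb E\min\{d(t,A),w\}}{w+Kw^2/2}.\tag{6}$$

By the definition of $d$ and by (2),

$$\mathbb E\,d(t,A)=\frac1K\sum_k\mathbb E(1-J_k)\le\Delta.$$

Taking $w=2\Delta$ proves the first bound.

For the second bound, add the terms of $d(t,a)$ in order, starting from $t$, and stop once their sum reaches $w$. The terms retained total at least $\min\{d(t,a),w\}$. Consequently $\mathbb E\min\{d(t,A),w\}\le\frac1K\sum_k\mathbb Eu_k$, where

$$u_k=\frac1k\sum_{\substack{t\le k\\ d(t,k)<w}}\ \sum_{a>k}\pi_{ta}+\frac1{K-k}\sum_{\substack{t>k\\ d(t,k+1)<w}}\ \sum_{a\le k}\pi_{ta}.$$

Clearly $u_k\le1-J_k$. The two outer sums have at most $1+wk$ and $1+w(K-k)$ terms, so also $u_k\le2w+\frac1k+\frac1{K-k}$. For $u\in[0,1]$ we have $2u=\phi(u)+u^2\le(1+u)\phi(u)$. Hence (2) gives

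$$\mathbb Eu_k\le\frac\Delta2\Big(1+2w+\frac1k+\frac1{K-k}\Big).$$

Summing over $k$,

$$\mathbb E\min\{d(t,A),w\}\le\frac\Delta2\Big(1+2w+\frac{2(1+\ln K)}K\Big).$$

Taking $w=\Delta$ in (6) proves the second bound.

**The hard crowds.** We construct several deterministic crowds whose answers have the same law. Put $M=\lfloor\sqrt{K\Delta}\rfloor-3\ge1$ and $N=\lfloor K/M\rfloor$. Then

$$\Delta M(N-1)\ge K\Delta-2M\ge(M+1)(M+2).\tag{7}$$

Write each class $t\le NM$ as $t=hM+j+1$, with $0\le h<N$ and $0\le j<M$. Call $h$ its *cell*. For a shift $\sigma\in\{0,\dots,M-1\}$, let

$$Z_\sigma(t)=h+\big((j+\sigma)\bmod M\big).$$

Define

$$r_h=\min\Big\{M,\Big\lfloor\frac{(M+1)h}{N-1}\Big\rfloor\Big\},\qquad z_h=h+M-1-r_h.$$

By (7), $N-1\ge M+1$. Thus $r_{h+1}-r_h\le1$, and $z_h$ is nondecreasing.

All workers of the crowd $\mathcal D_\sigma$ answer in the same way. For $t\le NM$, they report the least $k\in\{1,\dots,NM-1\}$ with $Z_\sigma(t)\le z_{\lfloor k/M\rfloor}$, or $NM$ if there is none. For $t>NM$, they report $K$.

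**Their quality.** Let $k<NM$, $h=\lfloor k/M\rfloor$ and $r=r_h$. A class $t\le NM$ receives an answer at most $k$ exactly when $Z_\sigma(t)\le z_h$.

The classes $t\le k$ lie in cells $h-s$ with $s\ge0$, and such a cell contains $(r-s)_+$ classes with $Z_\sigma>z_h$. The classes $k<t\le NM$ lie in cells $h+s$ with $s\ge0$, and such a cell contains $(M-r-s)_+$ classes with $Z_\sigma\le z_h$. Hence

$$X_k\le\frac{r(r+1)}2,\qquad Y_k\le\frac{(M-r)(M-r+1)}2.$$

The definition of $r_h$ gives $r\le\frac{(M+1)h}{N-1}$ and $M-r\le\frac{(M+1)(N-1-h)}{N-1}$. Also $k\ge hM$ and $K-k\ge(N-1-h)M$. So both $r/k$ and $(M-r)/(K-k)$ are at most $\frac{M+1}{M(N-1)}$. By (7),

$$1-J_k\le\frac{(M+1)(M+2)}{2M(N-1)}\le\frac\Delta2.$$

For $NM\le k<K$, we have $Y_k=0$ and $X_k<M$. Thus $1-J_k\le1/N\le\Delta/2$, again by (7). Since $(1-\Delta/2)^2\ge q$, every $\mathcal D_\sigma$ belongs to $\mathcal C(K,q)$.

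**Their accuracy.** Choose $\sigma$ uniformly. For every task, reveal $W_i=Z_\sigma(t_i)$ if $t_i\le NM$, and $W_i=*$ otherwise. Every answer to task $i$ is a function of $W_i$ that does not depend on $\sigma$. Queries therefore add no information, even when chosen adaptively.

The law of $W_i$ is the same for all $\sigma$, because a shift only permutes the values within each cell. So $(W_{i'})_{i'\ne i}$ is independent of $(\sigma,t_i)$, and an optimal estimate of $t_i$ uses $W_i$ alone.

There are $N+M-1$ numerical values $z$ of $W_i$, and each satisfies $\mathbb P(t_i=t,W_i=z)\le1/(KM)$ for all $t$. The accuracy, averaged over $\sigma$, is thus at most

$$\frac{N+M-1}{KM}+\frac1K\le\frac1{M^2}+\frac2K.$$

Since $M>\sqrt{K\Delta}-4$, some $\sigma$ gives the claimed bound. ∎

### 3.4 Proof of Theorem 2.3

**Accuracy and blocks.** Reveal all confusion matrices and the block of each task. The answers then carry no further information about the labels, and each label is uniform in its block. The accuracy is therefore at most $B(\mathcal D)/K$.

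Conversely, a new worker gives equal answers to two tasks of classes $a$ and $b$ with probability $\Gamma_{ab}=\mathbb E\langle\pi_a,\pi_b\rangle$. Pairs of golden tasks let us estimate $\Gamma$ to any precision. Pairing task $i$ with golden tasks lets us estimate row $t_i$ of $\Gamma$. Since

$$\mathbb E\|\pi_a-\pi_b\|^2=\Gamma_{aa}-\Gamma_{ab}-\Gamma_{ba}+\Gamma_{bb},$$

two rows of $\Gamma$ agree exactly when their classes are equivalent. So, as redundancy grows, we recover the block of each task with probability tending to one. Guessing within that block gives accuracy tending to $B(\mathcal D)/K$.

**Part (a), upper bound.** If $\delta K<1$, use perfect workers. Otherwise put $s=\lfloor\delta K\rfloor$, and cut $[K]$ into $\lceil K/s\rceil$ intervals of length at most $s$. Let $e_k$ be the smallest right endpoint that is at least $(1-\delta)k$. Then $e_k$ is nondecreasing, and $e_k\le(1-\delta)k+\delta K$.

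Let every worker report the least $k<K$ with $t\le e_k$, or $K$ if there is none. The answer depends only on the interval containing $t$. If $e_k\le k$, then $J_k=e_k/k$. Otherwise $J_k=(K-e_k)/(K-k)$. In both cases $J_k\ge1-\delta=\sqrt q$.

**Part (a), lower bound.** Consider a block of size $s$, and let $u(k)$ count its elements in $[k]$. All its classes have the same probability of an answer above $k$. Thus, almost surely,

$$1-J_k\ge\min\Big\{\frac{u(k)}k,\ \frac{s-u(k)}{K-k}\Big\}.$$

Since $J_k\ge\sqrt q$ with positive probability, this minimum is at most $\delta$.

Take the largest $k\in\{0,\dots,K-1\}$ with $u(k)\le\delta k$. Then $s-u(k+1)\le\delta(K-k-1)$, which is trivial if $k+1=K$. As $u(k+1)\le u(k)+1$, we obtain $s\le1+\delta(K-1)$. This bounds the number of blocks from below.

**Part (b), upper bound.** For $q>2^{-8}$, use perfect workers. Otherwise put

$$L=\lfloor\log_2q^{-1/2}\rfloor-3\ge1,\qquad n_0=\Big\lfloor\frac K{2^L-1}\Big\rfloor\ge\frac K{2^{L+1}}.$$

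Form $n_0$ blocks of each of the sizes $1,2,4,\dots,2^{L-1}$. Put the remaining classes into at most two blocks of size at most $2^{L-1}$. Every worker answers uniformly at random within the block of the true label. The number of blocks is at most $(L+2)n_0\le CK\sqrt q\log(1/q)$.

Since $J_S=J_{S^c}$, it suffices to consider $p=|S|/K\le1/2$. Let block $\beta$ have size $s_\beta$ and contain $u_\beta$ elements of $S$. The covariance of the indicators of $t\in S$ and $A\in S$ is

$$p(1-p)J_S=\frac1K\sum_\beta\frac{u_\beta^2}{s_\beta}-p^2=\frac1K\sum_\beta\frac{(u_\beta-ps_\beta)^2}{s_\beta}.$$

If $p<2^{-L-1}$, the middle expression and $u_\beta^2\ge u_\beta$ give $J_S\ge2^{1-L}-p\ge2^{-L}$.

Otherwise, one of the $L$ sizes satisfies $1/4\le ps\le1/2$. Because $u_\beta$ is an integer, each block of that size contributes at least $p^2s\ge p/4$ to the last sum. So $J_S\ge n_0/(4K)\ge2^{-L-3}$.

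In both cases $J_S\ge\sqrt q$.

**Part (b), lower bound.** Fix $\mathcal D\in\mathcal C_{\rm all}(K,q)$ with $B$ blocks, of sizes $s_\beta$. We construct a random split on which every worker does badly unless $B$ is large.

Now let $L=\lceil\frac18\log_2(1/q)\rceil$, so that $4^L\le4q^{-1/4}$. If $B>K/2^{2L+1}$, then $B\ge Kq^{1/4}/8$, which suffices. Assume $B\le K/2^{2L+1}$.

For every $s>0$, the sum of $\min\{ps,1/(ps)\}$ over all integer powers $p$ of two is at most 4. Hence some $p\in\{2^{-L-1},\dots,2^{-2L}\}$ satisfies

$$\sum_\beta\min\Big\{ps_\beta,\frac1{ps_\beta}\Big\}\le\frac{4B}L.\tag{8}$$

This $p$ is at most $\min\{1/4,1/L^2\}$. Call a block *large* if $ps_\beta\ge1$, and let $T$ be the union of the large blocks. Then $|T^c|\le B/p\le K/2$.

Independently for each large block, round $ps_\beta$ randomly up or down to an integer $u_\beta$ with mean $ps_\beta$. Then select $u_\beta$ of the block's elements uniformly. Let $S$ be the set of all selected elements. Since $ps_\beta/2\le u_\beta\le2ps_\beta$, we always have $pK/4\le|S|\le K/2$.

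Almost every worker has equal rows within blocks and a nonnegative index on every split. Fix such a worker $\pi$, and obtain $G$ by subtracting the average row of $\pi$ from each row. This matrix has the following properties:

- Its columns sum to zero, and $G\le\pi$ entrywise.
- Its rows are equal within blocks and have $\ell_1$-norm at most 2.
- For every set $U$, the entries of $G\mathbf 1_U$ lie in $[-1,1]$.

The covariance formula for the index reads

$$\mathbf 1_U^\top G\mathbf 1_U=\frac{|U|(K-|U|)}K\,J_U\ge0,\tag{9}$$

and the left side is zero when $U$ is empty or all of $[K]$. With $Q=\mathbf 1_S^\top G\mathbf 1_S$, we get $0\le J_S\le8Q/(pK)$.

Write $\mathbf 1_S=p\mathbf 1_T+\xi$, where $\xi$ is centered and independent across blocks. With $g=G^\top\mathbf 1_T$,

$$Q=p^2\,\mathbf 1_T^\top G\mathbf 1_T+\xi^\top G\xi+p\,\xi^\top G\mathbf 1_T+p\,g^\top\xi.\tag{10}$$

*The mean of $Q$.* The first term equals $-p^2\mathbf 1_{T^c}^\top G\mathbf 1_T$, so it is at most $p^2|T^c|$. The last two terms have mean zero. For the second term, put

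$$e_\beta=u_\beta-ps_\beta,\qquad f_{\beta\beta'}=\sum_{a\in\beta'}G_{\beta a}\xi_a,$$

where $G_{\beta a}$ denotes the common entry of the rows in $\beta$. Then $\xi^\top G\xi=\sum e_\beta f_{\beta\beta'}$, summed over pairs of large blocks. Terms with $\beta\ne\beta'$ have mean zero. For $a\in\beta$, symmetry gives $\mathbb E[e_\beta\xi_a]={\rm Var}(u_\beta)/s_\beta$. Thus $\mathbb E[e_\beta f_{\beta\beta}]\le1/s_\beta$. By (8),

$$0\le\mathbb E_SQ\le p^2|T^c|+\sum_{\beta\text{ large}}\frac1{s_\beta}\le\frac{4pB}L.$$

*The fluctuations of $Q$.* The variables $e_\beta f_{\beta\beta}$, together with the variables $e_\beta f_{\beta\beta'}+e_{\beta'}f_{\beta'\beta}$ for unordered pairs of distinct blocks, are pairwise uncorrelated. Also $|e_\beta|\le1$ and $\sum_{\beta'}|f_{\beta\beta'}|\le2$. So the second term of (10) has variance at most $8K$.

The third term is a sum of at most $K$ independent variables bounded by 1. Its variance is at most $K$.

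For the fourth term, consider the covariance matrix of $\xi$ on a large block. It is invariant under permutations. Its eigenvalue on constant vectors is ${\rm Var}(u_\beta)/s_\beta\le p$. Its other eigenvalues are equal, so its trace bounds them by $ps_\beta/(s_\beta-1)\le2p$. Thus ${\rm Var}(g^\top\xi)\le2p\|g\|^2$. The next lemma uses the sign condition (9) to control $g$.

**LEMMA 3.2.** *Suppose $\pi$ has equal rows within each of $B$ blocks and satisfies (9) for all sets. Then $\|G^\top\mathbf 1_T\|\le2B+12K^{3/4}$ for every $T\subseteq[K]$.*

Combining these estimates and using $\sqrt p\le1/L$,

$$(\mathbb E_SQ^2)^{1/2}\le\frac{4pB}L+2Bp\sqrt{2p}+O(K^{3/4})\le\frac{7pB}L+O(K^{3/4}).$$

This holds for almost every worker, and the law of $S$ does not depend on the worker. Every realization of $S$ has $\mathbb E_\pi J_S^2\ge q$. Averaging over both, and using $1/p\le4q^{-1/4}$, gives

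$$\sqrt q\le\frac{56B}{KL}+O\big((qK)^{-1/4}\big).$$

For $K\ge Cq^{-3}$, the last term is at most $\sqrt q/2$. Therefore $B\ge KL\sqrt q/112$. ∎

### 3.5 Proof of Lemma 3.2

The diagonal entries of $\pi$ in one block are distinct entries of a single probability vector. Hence ${\rm tr}\,\pi\le B$.

Take any $U,H\subseteq[K]$ with $|H|\le2\sqrt K$. Let $R$ contain each element of $U\setminus H$ independently with probability $\eta=K^{-1/4}$. Applying (9) to $H\cup R$ gives

$$0\le\mathbf 1_H^\top G\mathbf 1_{H\cup R}+\mathbf 1_R^\top G\mathbf 1_H+\mathbf 1_R^\top G\mathbf 1_R.$$

The first term is at most $|H|$. The second has mean at most $\eta(\mathbf 1_U^\top G\mathbf 1_H+|H|)$. The third is at most $\mathbf 1_R^\top\pi\mathbf 1_R$, whose mean is at most $\eta B+\eta^2K$. Taking expectations and dividing by $\eta$,

$$-\mathbf 1_U^\top G\mathbf 1_H\le B+\eta K+|H|+|H|/\eta\le B+5K^{3/4}.\tag{11}$$

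Let $g=G^\top\mathbf 1_T=-G^\top\mathbf 1_{T^c}$. Since $\|g\|_1\le2K$, at most $2\sqrt K$ coordinates exceed $\sqrt K$ in absolute value. Apply (11) first with $U=T$ and $H=\{a:g_a<-\sqrt K\}$, and then with $U=T^c$ and $H=\{a:g_a>\sqrt K\}$. It follows that these coordinates have total absolute value at most $2B+10K^{3/4}$.

The remaining coordinates have squared norm at most $\sqrt K\,\|g\|_1\le2K^{3/2}$. The triangle inequality completes the proof. ∎

## 4. CONCLUSIONS

For $K\ge5$ equally likely classes, threshold quality guarantees vanishing error exactly when it exceeds $(1-1/(K-1))^2$. Well below that value, it guarantees only an accuracy of order $1/(K(1-q))$, which one answer per task already achieves. Golden questions do not change this order. Quality on all binary splits gives more, but for small $q$ and sufficiently many classes it guarantees only an accuracy of order $\sqrt q\log(1/q)$, even with golden questions. A general guarantee of vanishing error needs a hypothesis that separates every pair of classes, as in [2, 8, 12].

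Our matching bounds assume a uniform prior. We have not determined the full trade-off for $K=3$ and $K=4$, or the effect of adaptive assignment near the critical quality. The minimax accuracy over $\mathcal C_{\rm all}(K,q)$ without golden questions also remains open.
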